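# Sharp Multiplier Conditions and Iteration Bounds for the (GOP) Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Floudas proved that the (GOP) algorithm converges on their reformulation of a $C^2$ program in $n$ variables when the multipliers are bounded. We prove finite termination for Lipschitz weakly convex data whenever the running maximum $M_k$ of the multiplier sizes satisfies $\sum M_k^{-n}=\infty$, and we show that this growth condition is sharp. For subanalytic data and bounded multipliers, we determine the number of iterations up to constant factors and an additive logarithm. No constraint qualification is needed, but solutions on the boundary of the convex domain must satisfy a regularity condition. Finally, we show that one extra variable and a particular choice of multipliers lower the worst-case count from order $\varepsilon^{-n}$ to the optimal order $\varepsilon^{-n/2}$. A larger lifting gives $\varepsilon^{-n/r}$ for $C^r$ data with $r$ even.

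**Keywords:** GOP algorithm, unbounded multipliers, iteration complexity.

## 1. Introduction

The (GOP) algorithm of Floudas and Visweswaran [1], [2] finds global solutions of biconvex programs by alternating between a primal problem and a relaxed dual problem. Liu and Floudas [3] observed that it also applies to the general program

$$\min_x F(x)\quad\text{subject to}\quad G_j(x)\le 0\ \ (1\le j\le p),\quad x\in X. \tag{GP}$$

Here $X\subset R^n$ is compact and convex, and we take it to have interior points. We denote the feasible set by $V$ and assume it is non-empty. The optimal value is $\nu$ and the solution set is $S$. We put $G_0=F$ and $G^+=\max\{0,G_1,\dots,G_p\}$. For $C^2$ data and large $\alpha$, the following equivalent problem is biconvex:

$$\min_{x,y\in X}\ F(x)+\alpha x\cdot(x-y)\quad\text{subject to}\quad G_j(x)+\alpha x\cdot(x-y)\le0\ \ (1\le j\le p),\quad x-y=0. \tag{ROP}$$

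The main result of [4] is as follows (see also [5]).

THEOREM 1 (Liu and Floudas). *Let the data be $C^2$, and let (GOP) be applied to (ROP) with a selection of multipliers that is locally bounded on $V$. Then all cluster points of the iterates are optimal, and the algorithm stops for each tolerance $\varepsilon>0$.*

A bounded selection always exists. However, the multipliers are not unique at points where a constraint is active, and Theorem 1 does not say how the choice affects the algorithm. It also gives no bound on the number of iterations, and we know of no published estimate of the order of that number. Moreover, the relaxed dual problem of [4] is posed over the possibly nonconvex set $V$. We allow it to be posed over $X$ as well, and we replace smoothness by weak convexity, which is assumed throughout:

**(H1)** There are $\alpha>0$ and $L\ge1$ such that each $G_j$, $0\le j\le p$, is $L$-Lipschitz on $X$, and for each $z\in X$ a vector $\xi_j(z)$ with $|\xi_j(z)|\le L$ is given for which

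$$G_j(y)\ge q_j(z,y):=G_j(z)+\xi_j(z)\cdot(y-z)-\alpha|y-z|^2\qquad(y\in X).$$

For smooth data we always take $\xi_j=\nabla G_j$. We prove three results.

Theorem 2 replaces boundedness of the multipliers by the divergence of a series, and shows that no faster growth can be allowed.

Theorem 3 compares the number of iterations with an explicit integral. The upper bound needs bounded multipliers. The lower bound holds for all multipliers, up to an additive logarithm, if the data are subanalytic and the solutions on $\partial X$ satisfy a regularity condition. For example, take analytic data on a polytope and a unique nondegenerate solution with $s<n$ active constraints. Then the algorithm of [4] with bounded multipliers needs exactly of the order of $\varepsilon^{-(n-s)/2}$ iterations.

Theorem 4 shows that the same algorithm, with suitable multipliers, is much faster on a lifted problem. For $C^r$ data with $r$ even it attains the optimal worst-case order $\varepsilon^{-n/r}$. In the example above, one extra variable brings the count down to $O(\log(1/\varepsilon))$.

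The closest quantitative work concerns Lipschitz optimization without functional constraints. Integral estimates for the Piyavskii–Shubert method go back to Hansen, Jaumard and Lu [6] for $n=1$, and upper bounds for general $n$ are in [7] and [8]. Our upper bounds use the packing argument of [7], [8]. Bachoc, Cesari and Gerchinovitz [8] proved a lower bound for all certified algorithms, and Zhao [9] recently removed a logarithmic factor from it.

These lower bounds require the slope of the objective to stay below the slope of the cuts, at least near the solutions. For (GOP) such a margin can fail when constraints are active. We replace it by a count of connected components (Lemma 4). The slowness of first-order bounds is also familiar from the cluster problem in branch and bound [10], [11], and cuts like our feasibility cuts are studied in [12]. Work related to the lifting is credited in Section 5.

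We count iterations only, and all subproblems are solved exactly. Throughout, $0<\varepsilon\le1/2$. Positive constants $c$, $C$, and those implied by $O$ and $\asymp$, may depend on the problem and on the bound for the multipliers when one is assumed, but not on $\varepsilon$.

## 2. The Primal-Relaxed Dual Cuts for (ROP)

We first compute the cuts of [4] for arbitrary multipliers. Suppose for the moment that the data are smooth. With $m=(m_0,\dots,m_p)=(1,\mu)$ and $a=\alpha|m|_1$, the Lagrangian of (ROP) is

$$\mathcal L(x,y)=\sum_{j=0}^p m_jG_j(x)+a\,x\cdot(x-y)+\lambda\cdot(x-y).$$

At $y=z\in V$ the primal solution is $x=z$. Since $\mathcal L(\cdot,z)$ is convex, $(z,\lambda,\mu)$ is a saddle point exactly when $\mu\ge0$, $\mu_jG_j(z)=0$ for all $j\ge1$, and

$$\eta:=-\nabla_x\mathcal L(z,z)=-\sum_j m_j\xi_j(z)-az-\lambda$$

lies in the normal cone $N_X(z)$. Note that $|m|_1+|\eta|\asymp1+|\lambda|+|\mu|$. The function used in [4] is

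$$H(x,y)=\mathcal L(z,z)+\nabla_x\mathcal L(z,y)\cdot(x-z)+\nabla_y\mathcal L(z,z)\cdot(y-z).$$

We have $\nabla_x\mathcal L(z,y)=-\eta-a(y-z)$ and $\nabla_y\mathcal L(z,z)=\sum_j m_j\xi_j(z)+\eta$. Hence

$$H(x,y)=\sum_j m_j\big[G_j(z)+\xi_j(z)\cdot(y-z)\big]+\eta\cdot(y-z)-\big(\eta+a(y-z)\big)\cdot(x-z). \tag{1}$$

Formula (1), with $a=\alpha|m|_1$, makes sense under (H1) for any $z\in X$, any non-zero $m\in R^{p+1}_+$ and any $\eta\in N_X(z)$. We call $c(y)=\min_{x\in X}H(x,y)$ the *cut* with these data and $w=z-\eta/a$ its *centre*. For $y\in X$ let

$$\sigma_y(v)=\max_{x\in X}v\cdot(x-y)\ge0 .$$

LEMMA 1. *Let $C_0=L+\alpha\operatorname{diam}X$. For all $y\in X$,*

$$c(y)=\sum_j m_jq_j(z,y)-a\,\sigma_y(y-w)\le\sum_j m_jG_j(y)-a\,\sigma_y(y-w), \tag{2}$$

$$c(y)\ge\sum_j m_jG_j(z)-C_0(|m|_1+|\eta|)\,|y-z|. \tag{3}$$

*Proof.* Substituting $x-z=(x-y)+(y-z)$ in (1) gives $H(x,y)=\sum_j m_jq_j(z,y)-a(y-w)\cdot(x-y)$, and (2) follows. For (3), use $\eta\cdot(x-z)\le0$ in (1) and apply the Cauchy–Schwarz inequality to the terms containing $y-z$. ∎

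Fix a compact set $W$ with $V\subset W\subset X$. The algorithm has the following steps.

**Step 1.** Choose $y_1\in W$ and set $k=1$.

**Step 2.** At $z=y_k$ form an *optimality cut* $c_k$ with $m=(1,\mu)$, where $\mu\ge0$ and $\mu_j=0$ if $G_j(z)<0$. For each $j\ge1$ with $G_j(z)>0$, form a *feasibility cut* with $m_j=1$ and all other weights zero. Each cut may use any $\eta\in N_X(z)$.

**Step 3.** Let $y_{k+1}$ be any solution of

$$\ell_k=\min\Big\{\max_{i\le k}c_i(y):\ y\in W,\ \text{all feasibility cuts formed so far are}\le0\text{ at }y\Big\}. \tag{RD}$$

**Step 4.** Stop if $F(y_k)-\ell_k\le\varepsilon$ and $G^+(y_k)\le\varepsilon$. Otherwise increase $k$ by one and return to Step 2.

For $W=V$ there are no feasibility cuts, and for smooth data this is exactly the algorithm of [4]. For $W=X$ the constraints $G_j\le 0$ enter (RD) only through their cuts. By (2), every $y\in V$ is feasible for (RD) and satisfies $c_i(y)\le F(y)$. Therefore $\ell_1\le\ell_2\le\dots\le\nu$.

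A *run* is an infinite sequence produced by ignoring the stopping test. We attach three quantities to it:

- $N(\varepsilon)$ is the first $k$ that passes the test.
- $K(\varepsilon)$ is the first $k$ with $\ell_k\ge\nu-\varepsilon$. If $W=V$, then $K(\varepsilon)\le N(\varepsilon)$.
- $M_k\ge1$ is the largest value of $|m|_1+|\eta|$ among the cuts of the first $k$ iterations.

For $k\ge2$ put

$$e_k=\max\{F(y_k)-\ell_{k-1},\,G^+(y_k)\}.$$

The test is passed whenever $e_k\le\varepsilon$. Let $W_0$ be the set of $y\in W$ such that $y\in\partial X$ or $G_j(y)\ge0$ for some $j\ge1$.

LEMMA 2. *Let $C_1=C_0+L$. For $i<k$ we have $e_k\le C_1M_i|y_k-y_i|$. If $y_i\notin W_0$, the factor $M_i$ can be omitted.*

*Proof.* The optimality cut at $y_i$ has $\sum_j m_jG_j(y_i)\ge F(y_i)$. So (3) gives

$$\ell_{k-1}\ge c_i(y_k)\ge F(y_i)-C_0M_i|y_k-y_i|.$$

If $j\ge1$ and $G_j(y_i)>0$, the corresponding feasibility cut is non-positive at $y_k$, and (3) gives $G_j(y_i)\le C_0M_i|y_k-y_i|$. This inequality is trivial if $G_j(y_i)\le0$. The first claim now follows from Lipschitz continuity. If $y_i\notin W_0$, the only cut formed at $y_i$ has $\mu=0$ and $\eta=0$, which gives the second claim. ∎

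## 3. Convergence of (GOP) with Unbounded Multipliers

We distinguish two cases. In the *general case* we assume only (H1) and put $d=n$. In the *regular case* we put $d=n-1$ and assume in addition that $n\ge2$, that $W=V$, and that each $G_j$, $j\ge1$, is $C^1$ near $X$ with $\nabla G_j\neq0$ on $V\cap\{G_j=0\}$.

THEOREM 2. *The following statements hold in each of the two cases.*

(a) *If $\sum_kM_k^{-d}=\infty$, then $\ell_k\to\nu$, $N(\varepsilon)$ is finite for every $\varepsilon$, and all cluster points of $y_{N(\varepsilon)}$ as $\varepsilon\to0$ lie in $S$.*

(b) *If $M_k$ is bounded, then all cluster points of $\{y_k\}$ lie in $S$, and $N(\varepsilon)=O(\varepsilon^{-n})$.*

(c) *Let $b_k\ge1$ be any nondecreasing sequence with $\sum_kb_k^{-d}<\infty$. Then there are a convex polynomial problem belonging to the given case and a run with $W=V$ and $M_k=O(b_k)$ such that $\ell_k\le\nu-1$ for all $k$. In particular, this run never stops.*

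*Proof.* (a) There is a finite measure $\omega$ with $\omega(B(y,t))\ge t^d$ for all $y\in W_0$ and $0<t\le1$. In the general case take a multiple of Lebesgue measure on a large ball. In the regular case, $W_0$ is contained in the union of $\partial X$ and finitely many compact subsets of $C^1$ hypersurfaces. It is therefore covered by the central halves of finitely many Lipschitz graphs over $(n-1)$-dimensional balls. Take a multiple of the sum of the surface measures of these graphs.

Suppose that, for some $\varepsilon$, we have $e_k>\varepsilon$ for all $k\ge k_0$. By Lemma 2, the iterates with $k\ge k_0$ that lie outside $W_0$ are more than $\varepsilon/C_1$ apart, so there are finitely many of them. Since $M_k$ is nondecreasing, Lemma 2 also shows that the balls $B(y_k,\varepsilon/(2C_1M_k))$, $k\ge k_0$, are disjoint. Adding their $\omega$-measures gives $\sum M_k^{-d}<\infty$, a contradiction.

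Hence $\liminf e_k=0$, and $N(\varepsilon)$ is finite. Choose a subsequence along which $e_k\to0$ and $y_k\to y^*$. Then $y^*\in V$ and $\nu\le F(y^*)\le\lim\ell_k\le\nu$. The last claim holds because $F(y_{N(\varepsilon)})\le\nu+\varepsilon$ and $G^+(y_{N(\varepsilon)})\le\varepsilon$.

(b) Let $M_k\le M$. The iterates with $e_k>\varepsilon$ are more than $\varepsilon/(C_1M)$ apart, so there are $O(\varepsilon^{-n})$ of them. This bounds $N(\varepsilon)$. It also shows that $e_k\to0$, so every cluster point is feasible and has value at most $\nu$.

(c) Let $X$ be the unit ball, $p=1$ and $\alpha=1$. Take $\eta=0$, and take $\mu=tb_k-1$ whenever the constraint is active at $y_k$, where $t\ge1$ is a large constant. Both examples below have $V=X$ and $\nu=0$.

In the general case let $F=G_1=0$. By (2), $c_k(y)\le-tb_k|y-y_k|/2$ for $|y|\le1/2$. For large $t$, the total volume of the balls $B(y_k,2/(tb_k))$ is less than that of $B(0,1/2)$. At an uncovered point of $B(0,1/2)$ all cuts are at most $-1$. Thus $\ell_k\le-1$.

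In the regular case let $F=|x|^2$, $G_1=|x|^2-1$ and $y_1=0$, so that $c_1(y)=-|y|$. If $|y_k|=|y|=1$, then (1) gives

$$c_k(y)=1+3tb_k\,y_k\cdot(y-y_k)-tb_k|y-y_k|\le1-tb_k|y-y_k|.$$

For large $t$, spherical caps of radii $2/(tb_k)$ have too small a total area to cover the unit sphere, wherever they are centred. Suppose that $y_2,\dots,y_k$ lie on the sphere. At a point of the sphere outside their caps, $\max_{i\le k}c_i=-1$. Since $c_1\ge-1$ on $X$, this point solves (RD), and we take it as $y_{k+1}$. By induction, $\ell_k=-1$ for all $k$. ∎

The last example satisfies Slater's condition, yet every cluster point of the run *maximizes* $F$. So the existence of a bounded selection in Theorem 1 says nothing about runs that use other multipliers.

## 4. Iteration Count of (GOP) for (ROP)

Define

$$D_\varepsilon(y)=\max\{F(y)-\nu+\varepsilon,\ G^+(y),\ \operatorname{dist}(y,W)\},\qquad I(\varepsilon)=\int_X\frac{dy}{D_\varepsilon(y)^n}.$$

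The function $D_\varepsilon$ is positive and $L$-Lipschitz on $X$. The function $D_0$, given by the same formula with $\varepsilon=0$, vanishes exactly on $S$, and $D_0\le D_\varepsilon\le D_0+\varepsilon$. Since $F(y)-\nu\ge-L\operatorname{dist}(y,V)$, we also have

$$D_\varepsilon\ge\varepsilon/(1+L)\qquad\text{if }W=V. \tag{4}$$

The lower bounds use the following condition.

**(H2)** For each $y^*\in S$ there are an affine subspace $E$ and $\delta>0$ such that every $y\in W$ near $y^*$ satisfies $D_0(y)\ge\delta\operatorname{dist}(y,E)$, and $y+v\in X$ for all $v$ parallel to $E$ with $|v|\le\delta$.

At an interior point of $X$ this holds with $E=R^n$, however degenerate the constraints $G_j$ are. We shall see that it also holds at nondegenerate solutions on the boundary of a polytope.

We say that the data are *subanalytic* if $X$, $W$ and the graphs of the $G_j$ over $X$ are subanalytic. This is so if $X$ is semialgebraic, each $G_j$ is semialgebraic or analytic near $X$, and $W$ is $V$ or $X$.

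THEOREM 3. (a) *If $M_k$ is bounded, then $\max\{N(\varepsilon),K(\varepsilon)\}\le C\,I(\varepsilon)$.*

*The following bounds hold for every run, with $C$ independent of the multipliers.*

(b) *If (H2) holds and the data are subanalytic, then $I(\varepsilon)\le C\,(K(\varepsilon)+\log(1/\varepsilon))$.*

(c) *If (H2) holds and $W=V$, then $I(\varepsilon)\le C\,K(\varepsilon)\log(1/\varepsilon)$.*

(d) *If $S\subset\operatorname{int}V$ and $F$ is $C^1$ near $S$, then $I(\varepsilon)\le C\,K(\varepsilon)$.*

The logarithm in (b) is needed. If $V=W$ is a single interior point of $X$, then $K(\varepsilon)=1$ and $I(\varepsilon)\asymp\log(1/\varepsilon)$. The proof of the theorem rests on two lemmas.

LEMMA 3. *Assume (H2). There is an integer $A\ge 1$, independent of $\varepsilon$ and of the run, with the following property. If $K(\varepsilon)<\infty$, there is a set $T\subset R^n$ with $|T|\le AK(\varepsilon)$ and $\operatorname{dist}(y,T)\le AD_\varepsilon(y)$ for all $y\in X$.*

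*Proof.* Cover $S$ by finitely many of the open neighbourhoods in (H2), with a common $\delta$. They cover $\{D_0\le\tau\}$ for some $\tau>0$. Project the centres of all cuts of the first $K(\varepsilon)$ iterations orthogonally onto each of the corresponding subspaces $E$. Let $T$ consist of these projections and one point of $X$. Then $|T|=O(K(\varepsilon))$.

Let $y\in W$. Since $\ell_{K(\varepsilon)}\ge\nu-\varepsilon$, either one of these cuts is a feasibility cut that is positive at $y$, or one is an optimality cut that is at least $\nu-\varepsilon$ at $y$. In both cases (2) gives $a\sigma_y(y-w)\le|m|_1D_\varepsilon(y)$ for that cut, that is,

$$\sigma_y(y-w)\le D_\varepsilon(y)/\alpha .$$

If $D_\varepsilon(y)\le\tau$, then $y$ lies in one of the neighbourhoods. Let $\Pi$ be the projection onto its subspace. By (H2), $\sigma_y(y-w)\ge\delta|\Pi y-\Pi w|$ and $|y-\Pi y|\le D_\varepsilon(y)/\delta$. Hence

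$$|y-\Pi w|\le(1+1/\alpha)D_\varepsilon(y)/\delta.$$

If $D_\varepsilon(y)>\tau$, then $\operatorname{dist}(y,T)\le(\operatorname{diam}X)D_\varepsilon(y)/\tau$. This proves the estimate on $W$.

For any $y\in X$, a nearest point $y'\in W$ satisfies $|y-y'|\le D_\varepsilon(y)$ and $D_\varepsilon(y')\le(1+L)D_\varepsilon(y)$. So the estimate extends to $X$ with a larger constant. ∎

A single point of $T$ may serve points $y$ at many different scales of $D_\varepsilon$. The next lemma shows that this saves little when the sublevel sets have few components.

LEMMA 4. *Let $D$ be continuous and positive on $X$. Let $T$ be a finite set and $A\ge1$ an integer such that $\operatorname{dist}(y,T)\le AD(y)$ on $X$. Put $\Lambda=1+\log(\max D/\min D)$. Then $\int_XD^{-n}\le C|T|\Lambda$. If every set $\{D\le t\}$ has at most $b$ connected components, then*

$$\int_XD^{-n}\le C\,(|T|+b\Lambda).$$

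*Here $C$ depends only on $n$ and $A$.*

*Proof.* Put $\beta=6(4A+7)^n$, $t_i=\beta^{-i}\max D$ and $Z_i=\{D\le t_i\}$ for $i\ge0$. At most $\Lambda$ of the sets $Z_i$ are non-empty. Let $Q_i$ be a maximal subset of $Z_i$ whose points are at least $t_i$ apart, and let $n_i=|Q_i|$. The balls of radius $t_i$ about $Q_i$ cover $Z_i$, and $D>t_i/\beta$ on $Z_i\setminus Z_{i+1}$. Therefore

$$\int_XD^{-n}\le C\sum_in_i .$$

By comparison of volumes, a ball of radius $\rho t_i$ contains at most $(2\rho+1)^n$ points of $Q_i$. Assign to each point of $Q_i$ a point of $T$ within distance $At_i$. This gives $n_i\le(2A+1)^n|T|$, and the first claim follows.

Call $x\in Q_i$ *terminal* if $\operatorname{dist}(x,Z_{i+1})>2At_i$, the distance to the empty set being infinite. The point of $T$ assigned to such an $x$ is farther than $At_i$ from $Z_{i+1}$, so it is not assigned at any later level. Thus each point of $T$ is assigned to terminal points at one level at most. Over all levels together there are at most $(2A+1)^n|T|$ terminal points.

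To count the other points, let $R_i$ be a maximal subset of $Z_{i+1}$ whose points are at least $3t_i$ apart. Every non-terminal point of $Q_i$ is within $(2A+3)t_i$ of $R_i$. So there are at most $(4A+7)^n|R_i|$ of them.

For $x\in R_i$ consider the component of $Z_{i+1}$ containing $x$. It lies in the open ball $B(x,t_i)$ for at most $b$ points $x$, since these balls are disjoint. For every other $x$, connectedness provides points of $Z_{i+1}$ at distances $0,3t_{i+1},6t_{i+1},\dots,t_i$ from $x$. These are at least $\beta/3$ points. All points obtained in this way, from all such $x$, are at least $3t_{i+1}$ apart. Each is within $t_{i+1}$ of a point of $Q_{i+1}$, and these points of $Q_{i+1}$ are distinct. Hence

$$|R_i|\le b+3n_{i+1}/\beta .$$

It follows that $Q_i$ has at most $(4A+7)^nb+n_{i+1}/2$ non-terminal points. Summing over the non-empty levels, we obtain

$$\sum_in_i\le(2A+1)^n|T|+(4A+7)^nb\Lambda+\frac12\sum_in_i ,$$

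which proves the second claim. ∎

We use three known facts about globally subanalytic sets, a class that contains the compact subanalytic sets.

1. The fibres of a globally subanalytic family have a uniformly bounded number of connected components [13].
2. A globally subanalytic function of one variable has a convergent Puiseux expansion, with finitely many negative powers, to the right of $0$ [13].
3. A parametric integral of a globally subanalytic function, integrable for all parameter values, is a finite sum of products of globally subanalytic functions and logarithms of positive ones ([14]; see also [15, Theorem 1.3]).

*Proof of Theorem 3.* (a) Let $M_k\le M$, and let $J$ be the set of $k\ge2$ with $k<N(\varepsilon)$ or $k\le K(\varepsilon)$. If $k<N(\varepsilon)$, then $e_k\ge\max\{\varepsilon,D_0(y_k)\}$. If $k\le K(\varepsilon)$, then $\ell_{k-1}<\nu-\varepsilon$. In both cases $e_k\ge D_\varepsilon(y_k)/2$. Lemma 2 and Lipschitz continuity now give

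$$\max\{D_\varepsilon(y_i),D_\varepsilon(y_k)\}\le3C_1M|y_k-y_i|\qquad(i,k\in J,\ i<k).$$

So the open balls about $y_k$ of radii $D_\varepsilon(y_k)/(6C_1M)$, $k\in J$, are disjoint. On the part of such a ball that lies in $X$ we have $D_\varepsilon\le2D_\varepsilon(y_k)$. The radii are bounded and $X$ is a convex body, so that part has at least a fixed fraction of the volume of the ball. Each ball therefore contributes at least a positive constant to $I(\varepsilon)$. Since $\max\{N,K\}\le|J|+2$ and $I(\varepsilon)\ge c$, the claim follows.

In the remaining parts we may suppose that $K(\varepsilon)<\infty$.

(b) The function $(\varepsilon,y)\mapsto D_\varepsilon(y)$ is globally subanalytic. By fact 1, the sets $\{D_\varepsilon\le t\}$ have at most $b$ components, with $b$ independent of $\varepsilon$ and $t$. By fact 2, the positive nondecreasing function $\varepsilon\mapsto\min D_\varepsilon$ is at least a constant times a power of $\varepsilon$. So $\Lambda=O(\log(1/\varepsilon))$, and Lemmas 3 and 4 give the claim.

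(c) Use (4), Lemma 3 and the first bound of Lemma 4.

(d) Here a slope margin is available, and we argue as in [9]. Condition (H2) holds with $E=R^n$. Take $A$ and $T$ from Lemma 3. Since $\nabla F=0$ on $S$, there is $\rho>0$ such that the closed $2\rho$-neighbourhood $U$ of $S$ lies in $V$ and $|\nabla F|\le1/(4A)$ on $U$. On $U$ we have $D_\varepsilon=F-\nu+\varepsilon$. Choose $0<\tau\le\rho/(2A)$ so that $\{D_0\le\tau\}$ is within distance $\rho$ of $S$.

The compact sets

$$X_w=\{y\in X:\ D_\varepsilon(y)\le\tau,\ |y-w|\le AD_\varepsilon(y)\},\qquad w\in T,$$

cover $\{D_\varepsilon\le\tau\}$. Let $t=D_\varepsilon(y)$ be the maximum of $D_\varepsilon$ on a non-empty $X_w$. Then $X_w$ lies in the closed ball of radius $2At$ about $y$. This ball lies in $U$, and $D_\varepsilon\ge t/2$ on it. So $X_w$ contributes at most a constant to $I(\varepsilon)$. The rest of $X$ contributes at most $\tau^{-n}\operatorname{vol}X$. ∎

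When $X$ is a polytope we count its facet inequalities among the constraints. A solution is then called *nondegenerate* if the active gradients are linearly independent and both strict complementarity and the second-order sufficient condition hold.

COROLLARY 1. *Let $W=V$ and let the multipliers be bounded, as in Theorem 1. The following hold as $\varepsilon\to0$.*

(i) *If the data are subanalytic and (H2) holds, then $I(\varepsilon)\sim c\,\varepsilon^{-\theta}\log^l(1/\varepsilon)$ with a rational $\theta\in[0,n]$ and an integer $l\ge0$. If $\theta>0$ or $l\ge2$, then $N(\varepsilon)\asymp\varepsilon^{-\theta}\log^l(1/\varepsilon)$. Otherwise $N(\varepsilon)=O(\log(1/\varepsilon))$.*

(ii) *Let $X$ be a polytope, let the functions be analytic near $X$, and let all global solutions be nondegenerate. If the least number $s$ of active constraints at a global solution is less than $n$, then $N(\varepsilon)\asymp\varepsilon^{-(n-s)/2}$.*

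(iii) *If $F$ is $C^2$ and $S\subset\operatorname{int}V$, then $N(\varepsilon)\ge c\,\varepsilon^{-n/2}$. If in addition $S$ has interior points, then $N(\varepsilon)\asymp\varepsilon^{-n}$.*

*Proof.* (i) By facts 2 and 3, for small $\varepsilon$ the integral $I(\varepsilon)$ is a polynomial in $\log\varepsilon$ whose coefficients are convergent Puiseux series. Take its leading term. By (4), $c\le I(\varepsilon)\le C\varepsilon^{-n}$, which gives the range of $\theta$. Now apply Theorem 3(a), (b) and $K\le N$.

(ii) The solutions are isolated, so $S$ is finite. Near a solution with $s'$ active constraints, complete their slacks $u\in R^{s'}$ to local coordinates $(u,t)$ centred at that solution. Nondegeneracy gives

$$F-\nu=\sum_i\gamma_iu_i+Q(t)+o(|u|+|t|^2),$$

with all $\gamma_i>0$ and $Q$ a positive definite quadratic form. On $X$ we have $|u_i|\le u_i+2G^+$, so $|u|+|t|^2\le C\max\{F-\nu,G^+\}$. The points $(0,t)$ are feasible, so $G^+$ and $\operatorname{dist}(\cdot,V)$ are $O(|u|)$. Together with (4), this shows that locally on $X$

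$$D_0\asymp|u|+|t|^2,\qquad D_\varepsilon\asymp\varepsilon+|u|+|t|^2 .$$

Thus (H2) holds, with $E$ the affine hull of the smallest face of $X$ containing the solution. In these coordinates $X$ is given by sign conditions on some of the $u_i$. Scaling $u$ by $\varepsilon$ and $t$ by $\sqrt\varepsilon$ shows that the local contribution to $I(\varepsilon)$ has order $\varepsilon^{-(n-s')/2}$ if $s'<n$, and order $\log(1/\varepsilon)$ if $s'=n$. The rest of $X$ contributes $O(1)$. Now apply (i).

(iii) We have $D_\varepsilon\le C\varepsilon$ within distance $\sqrt\varepsilon$ of a solution, and $D_\varepsilon=\varepsilon$ on $S$. Apply Theorems 3(d) and 2(b). ∎

## 5. Iteration Count of (GOP) for a Lifted Problem

The lower bounds above come from the term $\sigma_y(y-w)$ in (2). This term vanishes if $w=0$ and $y$ is a point of largest norm in $X$. We exploit this by lifting $X$ onto a sphere and choosing multipliers that put every centre at the origin.

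The resulting cuts are of a known kind. For $r=2$ they are close to those of Breiman and Cutler [16] and their d.c. extension [17]. Higher-order Taylor bounds and cuts appear, for example, in [18] and [19]. What we add is that (GOP) itself produces such cuts, on a problem with a convex domain and the same number of constraints $G_j$.

Let $W=V$ or $W=X$. Let either $r=2$, or $r\ge4$ be even and all $G_j$ be $C^r$ near $X$. For $r=2$ put $\varphi(y)=y$. For $r\ge4$ let $\varphi(y)$ list the monomials of degrees $1,\dots,r$, beginning with the coordinates of $y$. Define

$$R=2\max_X|\varphi|,\qquad\rho(y)=\sqrt{R^2-|\varphi(y)|^2},\qquad\iota(y)=(\varphi(y),\rho(y)).$$

Thus $|\iota|=R$, and $\iota$ has $n+1$ components for $r=2$ and $\binom{n+r}{r}$ components for $r\ge4$. Let $\pi$ be the projection onto the first $n$ coordinates.

For $r=2$ put $\kappa=2\alpha R$ and

$$P_{j,z}(y)=G_j(z)+\xi_j(z)\cdot(y-z)+\kappa\big[\rho(y)-\rho(z)-\nabla\rho(z)\cdot(y-z)\big].$$

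The eigenvalues of $\nabla^2\rho$ are at most $-1/R$, so $P_{j,z}(y)\le q_j(z,y)$.

For $r\ge4$ let $P_{j,z}(y)$ be the Taylor polynomial of $G_j$ at $z$ of degree $r-1$, minus $\Gamma|y-z|^r$. Here $\Gamma$ is chosen so that $\Gamma|y-z|^r$ bounds the absolute value of all the Taylor remainders on $X$.

In both cases the following properties hold for $z\in X$.

- $P_{j,z}\le G_j$ on $X$, with equality at $z$.
- $P_{j,z}=\tilde P_{j,z}\circ\iota$, where $\tilde P_{j,z}$ is affine and has coefficients bounded uniformly in $z$.
- $P_{j,z}+\gamma|\cdot|^2$ is convex on $X$, for some $\gamma>0$ independent of $j$ and $z$.

The *lifted problem* is (GP) with the data

$$\hat X=\operatorname{conv}\iota(X),\qquad\hat G_j(u)=\sup_{z\in X}\tilde P_{j,z}(u)+\hat\alpha(R^2-|u|^2),\qquad\hat\alpha=4\gamma .$$

The set $\hat X$ has interior points because $\rho$ is not a polynomial. The supremum is convex and Lipschitz, and at $u=\iota(z)$ it is attained by $z$. So (H1) holds with $\hat\alpha$, we have $\hat G_j\circ\iota=G_j$, and we may take

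$$\hat\xi_j(\iota(z))=\nabla\tilde P_{j,z}-2\hat\alpha\iota(z).$$

For $r=2$ the lifted functions are explicit on $\hat X$:

$$\hat G_j(y,t)=G_j(y)+\kappa(t-\rho(y))+\hat\alpha(R^2-|y|^2-t^2).$$

They are then as smooth as the original functions, and for smooth data $\hat\xi_j$ is the gradient.

Let $\hat W$ be the feasible set of the lifted problem if $W=V$, and let $\hat W=\hat X$ otherwise. We apply Steps 1–4 to the lifted problem, starting in $\iota(W)$. At an iterate $\iota(z)$ we use

$$\mu=0\ \text{ in the optimality cut},\qquad\eta=\hat\alpha\,\iota(z)\ \text{ in every cut}. \tag{5}$$

This $\eta$ is normal to $\hat X$ at $\iota(z)$, since $\hat X$ lies in the ball of radius $R$.

LEMMA 5. *We have $\hat G_j(u)\ge G_j(\pi u)$ on $\hat X$, so the lifted problem has optimal value $\nu$. Under rule (5), every iterate has the form $\iota(y_k)$ with $y_k\in W$. The cut for $\hat G_j$ formed at $\iota(z)$ takes the value $P_{j,z}(y)$ at $\iota(y)$.*

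*Proof.* Under (5) the centre of the cut is $0$. Also $\hat q_j(\iota(z),u)=\tilde P_{j,z}(u)+\hat\alpha(R^2-|u|^2)$. So (2) becomes

$$\hat c(u)=\tilde P_{j,z}(u)+\hat\alpha\Big(R^2-\max_{x\in\hat X}x\cdot u\Big).$$

At $u=\iota(y)$ the maximum is $R^2$, which proves the last assertion.

Write $u\in\hat X$ as a convex combination $\sum_i\theta_i\iota(x_i)$. Put $y=\pi u=\sum_i\theta_ix_i$ and $v=\sum_i\theta_i|x_i-y|^2$. Convexity of $P_{j,z}+\gamma|\cdot|^2$ gives

$$\tilde P_{j,z}(u)=\sum_i\theta_iP_{j,z}(x_i)\ge P_{j,z}(y)-\gamma v.$$

Moreover,

$$R^2-\max_{x\in\hat X}x\cdot u\ge R^2-R|u|\ge\tfrac12(R^2-|u|^2)=\tfrac12\sum_i\theta_i|\iota(x_i)-u|^2\ge\tfrac12v .$$

Consequently

$$\hat c(u)\ge P_{j,z}(y)+\gamma v. \tag{6}$$

Taking $z=y$ and using $\hat c\le\hat G_j$, we get $\hat G_j(u)\ge G_j(y)$. Together with $\hat G_j\circ\iota=G_j$, this shows that the optimal values agree, and that $u\in\hat W$ implies $y\in W$ and $\iota(y)\in\hat W$.

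If $u\ne\iota(y)$, then $v>0$. By (6), every cut formed under (5) is then strictly smaller at $\iota(y)$ than at $u$, so $u$ cannot solve (RD). The assertion about the iterates follows by induction. ∎

In particular, the supremum defining $\hat G_j$ is needed only on $\iota(X)$, where it is known.

THEOREM 4. *Let (GOP) be applied to the lifted problem with rule (5). It stops at a point $\iota(y)$ with $y\in W$, $F(y)\le\nu+\varepsilon$ and $G^+(y)\le\varepsilon$. As $\varepsilon\to0$, its number of iterations $\hat N(\varepsilon)$ satisfies the following bounds.*

(a) *For $r=2$, under (H1) alone, $\hat N(\varepsilon)=O(\varepsilon^{-n/2})$.*

(b) *For even $r\ge2$ and $C^r$ data, $\hat N(\varepsilon)=O(\varepsilon^{-n/r})$.*

(c) *In the setting of (b), suppose that $S$ is finite and $D_0\ge c\operatorname{dist}(\cdot,S)^2$ on $W$. Then $\hat N(\varepsilon)=O(\log(1/\varepsilon))$ for $r=2$, and $\hat N(\varepsilon)=O(\log\log(1/\varepsilon))$ for $r\ge4$.*

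*Proof.* The properties of the final point follow from Lemma 5 and Step 4. For $2\le k<\hat N(\varepsilon)$ we have $e_k>\varepsilon$ and $e_k\ge D_0(y_k)$. Give such an index $k$ the *type* $0$ if $e_k=F(y_k)-\ell_{k-1}$. Otherwise give it a type $j\ge1$ with $e_k=G_j(y_k)$. It suffices to count the indices of one type $j$.

Let $i<k$ be two such indices. If $j=0$, then $P_{0,y_i}(y_k)\le\ell_{k-1}$. If $j\ge1$, then $G_j(y_i)>0$, so a feasibility cut was formed and $P_{j,y_i}(y_k)\le0$. In both cases

$$\max\{\varepsilon,D_0(y_k)\}\le e_k\le G_j(y_k)-P_{j,y_i}(y_k). \tag{7}$$

(a) We use a device from Dudley's approximation of convex bodies [20]. Let $\psi=\xi_j-\kappa\nabla\rho$. Adding the non-negative number $G_j(y_i)-P_{j,y_k}(y_i)$ to the right side of (7) gives

$$\varepsilon\le(\psi(y_k)-\psi(y_i))\cdot(y_k-y_i)\le\tfrac14\big|y_k+\psi(y_k)-y_i-\psi(y_i)\big|^2 .$$

So the points $y_k+\psi(y_k)$ are at least $2\sqrt\varepsilon$ apart. They lie in a bounded subset of $R^n$, so there are $O(\varepsilon^{-n/2})$ of them.

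(b) By Taylor's theorem, the right side of (7) is at most $C|y_k-y_i|^r$. So the iterates of one type are at least $c\varepsilon^{1/r}$ apart.

(c) Divide the indices further according to a nearest solution $y^*$, and put $t_k=|y_k-y^*|$. Within one class,

$$\max\{\varepsilon,t_k^2\}\le C|y_k-y_i|^r\qquad(i<k). \tag{8}$$

Let $r=2$. By (8), the ball $\{|y-y^*|\le\sqrt\varepsilon\}$ contains a bounded number of iterates of the class. So does each shell $\{t<|y-y^*|\le2t\}$, uniformly in $t$. The ball and $O(\log(1/\varepsilon))$ shells cover $X$.

Let $r\ge4$. Since $X$ is bounded, (8) gives

$$\max\{\sqrt\varepsilon,t_k\}\le C_2\max\{t_i,t_k\}^2$$

for a constant $C_2$. By (8), only a bounded number of indices of the class have $C_2t_k>1/2$. For two of the remaining indices $i<k$, the case $t_k>t_i$ would give $0<t_k\le t_k/2$. Hence $C_2t_k\le(C_2t_i)^2$ and $\sqrt\varepsilon\le C_2t_i^2$. The $l$-th remaining index $i$ therefore has $C_2t_i\le2^{-2^{l-1}}$, and it can have a successor only if $l=O(\log\log(1/\varepsilon))$. ∎

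The lifted algorithm uses only values and derivatives at the points $y_k$, together with a priori bounds on the derivatives. On a ball of $C^r$ functions, no deterministic method of this kind improves on the order $\varepsilon^{-n/r}$. This is classical [21]: if the method makes fewer than $c\varepsilon^{-n/r}$ evaluations of $F=0$, then a smooth well of depth $2\varepsilon$ and width $C\varepsilon^{1/r}$ can be placed away from all of them and from the returned point.

The growth condition in (c) holds for the problems of Corollary 1(ii), as its proof shows. On those problems, one extra variable and rule (5) reduce the number of iterations of (GOP) from exact order $\varepsilon^{-(n-s)/2}$ to $O(\log(1/\varepsilon))$.

Theorem 4 also shows that (H2) cannot be dropped from Theorem 3(b) or (c). Lift the problem of minimizing $|x|^2$ on $[-1,1]^n$, with $r=2$. The lifted problem is semialgebraic and is solved in $O(\log(1/\varepsilon))$ iterations. Yet the region $\{|y|\le\sqrt\varepsilon,\ 0\le\rho(y)-t\le\varepsilon\}$ contributes at least $c\varepsilon^{-n/2}$ to its integral $I(\varepsilon)$.
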